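# One-step Propagation Is Near-optimal on Every Graph

Claude

*Autonomous unpublished manuscript*

## Abstract

Sensor networks often deliver only a small fraction of their readings. The best way to fill in the rest depends on which readings arrived, and message passing may need arbitrarily many iterations to approach it. Deng et al. (2024) proposed a single masked attention layer followed by a short refinement. We determine how much such a design loses. For the Gaussian field on any weighted graph, with points or devices missing independently at any rates, one softmax whose scores are fixed before the mask is drawn attains the Bayes risk up to a factor of 100. The same bound holds against every adaptive averaging rule for any field whose variogram satisfies the triangle inequality. It fails if that inequality is relaxed by any fixed factor. On graphs, $O(1/\epsilon)$ rounds of multiplicative refinement reduce the factor to $1+\epsilon$, whatever the size, the conditioning or the missing rates. For worst-case masks on $N$ points, the best factor after $T$ such rounds is $\Theta(N^{1/(T+2)})$. In particular, non-random missingness costs one-step propagation a factor of $\Theta(\sqrt N)$.

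## 1 Introduction

Spatio-temporal data lose single readings when a transmission fails, and whole series when a device is absent. Graph-based imputation usually fills these gaps by passing messages along edges [2, 3, 4]. When almost everything is missing, the messages must travel far. Deng et al. [1] therefore proposed One-step Propagation and Confidence-based Refinement (OPCR). Its spatial module computes attention scores from static information, normalizes them over the observed nodes, and averages once. A shallow second stage then corrects the result.

The analysis in [1] compares a model on sparse data with the same model on complete data. It does not say whether one step can be as accurate as unlimited iteration, and it leaves non-random missingness as future work. There is a reason for doubt. A masked softmax fixes the ratio between the weights of two observed points, whatever else is observed. The optimal rule discounts a point whenever other observations make it redundant.

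We show that this rigidity costs only a constant under independent missingness, and we find its order of growth in the worst case. Our contributions are as follows.

- **One step suffices.** We construct scores whose mean squared error is at most 100 times the Bayes risk, on every graph and at all independent missing rates (Theorem 5.1). Beyond graphs, the comparison with adaptive averaging needs only the triangle inequality, and this condition is sharp (Proposition 6.3).
- **Constant depth gives any fixed accuracy.** After $T\ge3$ refinement rounds, suitable scores are within a factor $e^{42/T}$ of the Bayes risk (Theorem 5.3).
- **Non-random missingness has a tight price.** Against worst-case masks, the factor $(4N)^{1/(T+2)}$ is attainable on every graph. On some trees no scores do better, up to a constant (Theorem 6.1).

## 2 Related Works

For tabular data, NeuMiss [5] approximates the Gaussian Bayes predictor by a Neumann series. Its depth guarantee deteriorates with the smallest eigenvalue of the covariance. Ayme et al. [6] bound the additive bias of zero imputation in random feature models. They also show that this bias can decay polynomially while the excess Bayes risk decays exponentially. Kang et al. [7] implement Gaussian process regression with attention, at a depth that again depends on the spectrum. These works allow covariances that we exclude, but their bounds are not relative bounds uniform over instances.

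For graph data, harmonic extension is the posterior mean of a Gaussian field [8]. Feature Propagation [2] computes it iteratively, up to degree normalization, and PCFI [9] adds confidence weights. One-hop averaging has been analyzed on latent position random graphs [10]. Chialà et al. [11] show that clustered missingness creates a bottleneck for propagation. We know of no earlier comparison between fixed attention scores and the Bayes rule that is uniform over graphs and missing rates.

Several of our tools have precedents. Comparing a random set with one fixed measure of small energy is the method of Lyons [12] and Benjamini, Pemantle and Peres [13]. Here we must also divide by a random normalizer and control rare masks, which can dominate the risk. The contrast between independent and worst-case inputs is familiar from a priori optimization [14]. Our refinement rule is the multiplicative update of [15, 16]. Its entropy analysis follows the pattern that gives $O(\log N/T)$ rates for related iterations [17], and scale-invariant methods for nonnegative least squares appear in [18]. What we add is a fixed initialization that removes $N$ from the rate, and matching worst-case bounds. Appendix D uses proportional fairness [19], in a spirit close to the square-root approximation of submodular functions [20].

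## 3 Preliminaries

**Definition 3.1 (Spatio-temporal field).** Fix a target spatio-temporal point $u$, and let $V$ be the set of the $N$ other points. A field $X$ has variogram $d(v,z)=\mathbb E(X_v-X_z)^2<\infty$. We assume $d(u,v)>0$ for $v\in V$, and put
$$g_{vz}=\mathbb E(X_v-X_u)(X_z-X_u)=\tfrac12\big(d(u,v)+d(u,z)-d(v,z)\big).$$
For $\mu,\mu'\in\mathbb R^V$, write $\langle\mu,\mu'\rangle=\mu^\top g\mu'$, $\|\mu\|^2=\langle\mu,\mu\rangle$ and $|\mu|=\sum_v\mu_v$. The restriction of $\mu$ to a set $S$ is $\mu_S$, and $\delta_v$ is a coordinate vector.

For a probability vector $w$, the imputation $\sum_vw_vX_v$ has mean squared error $\|w\|^2$. Given a nonempty observed set $S\subseteq V$, our benchmark is
$$R(S)=\min\{\|w\|^2: w\text{ is a probability vector on }S\}.$$
No rule that outputs a mask-dependent average of the observations has smaller error, however many iterations it uses.

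**Definition 3.2 (Graph field).** Let a connected graph on $V\cup\{u\}$ have edge weights $\kappa_{vz}>0$, resistances $1/\kappa_{vz}$, and energy $\mathcal E(x)=\sum_{\{v,z\}}\kappa_{vz}(x_v-x_z)^2$. Its field has density proportional to $e^{-\mathcal E(x)/2}$, with a flat prior on the additive constant. Edges may join points across space, time or both.

**Definition 3.3 (Independent mask).** Partition $V$ into units $B_1,\dots,B_n$. Let $\xi_j\sim\mathrm{Bernoulli}(p_j)$ be independent of each other and of $X$. The observed set $S$ is the union of the units with $\xi_j=1$. All errors are set to zero when $S=\emptyset$.

Singleton units model missing points, and units consisting of one device's series model missing devices. A known sensor deployment with further dropouts is obtained by setting $p_j=0$ where there is no sensor.

**Definition 3.4 (One-step propagation).** A score vector $a\in(0,\infty)^V$ is chosen before $S$ and $X$ are drawn. The confidence, weights and error are
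$$\beta=|a_S|,\qquad w^0=a_S/\beta,\qquad L_0(S)=\|w^0\|^2 .$$
This is a masked softmax with logits $\log a_v$, and $\beta/|a|$ is the observed attention mass that [1] uses as confidence. Each target has its own row of scores, so our upper bounds can be summed over targets.

## 4 Theoretical Analysis

We first state our assumption and identify the benchmark for graph fields. All proofs are in the appendix.

**Assumption 4.1.** For all $v,z\in V$, $d(v,z)\le d(v,u)+d(u,z)$. Equivalently, $g$ has nonnegative entries.

The following facts are classical [8, 21].

**Proposition 4.2.** *Every graph field satisfies Assumption 4.1, and $R(S)=\operatorname{Var}(X_u\mid X_S)$. Moreover, every deterministic signal $x$ and probability vector $w$ on $S$ satisfy*
$$\Big(\sum_vw_vx_v-x_u\Big)^2\le\|w\|^2\,\mathcal E(x).\tag{1}$$
*No function of $x_S$ satisfies such a bound with a constant smaller than $R(S)$.*

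*Remark 4.3.* On graphs, $R(S)$ is thus both the Bayes risk and the minimax constant over all imputers. Independent Gaussian sensor noise is included by attaching each reading as a leaf to its latent point. Assumption 4.1 itself requires neither a graph nor Gaussianity.

Neither bounded local iteration nor distance-based weighting approaches this benchmark uniformly.

**Proposition 4.4.** *Let $C>0$.*

*(a) For every $K\ge1$ and missing rate $\rho\in(0,1)$, there is a weighted path on which every imputer using only the $K$-hop neighborhood of $u$ has error greater than $C\,\mathbb ER$.*

*(b) There are a weighted tree and an independent mask for which $\mathbb EL_0>C\,\mathbb ER$ whenever $a_v$ is a function of $d(u,v)$.*

*Remark 4.5.* Good scores must therefore do two things. They must discount groups of redundant points, and they must remain useful on the rare masks where the usual sources are absent.

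## 5 Methodology

### 5.1 One-step Propagation with Balanced Scores

Put $r_j=R(B_j)$ and order the units so that $r_1\le\dots\le r_n$. Let $\omega^j$ be a probability vector on $B_j$ with $\|\omega^j\|^2=r_j$. For a vector $\mu$, write $\mu^j=\mu_{B_j}$ and $\bar\mu^j=\sum_{l>j}p_l\mu^l$.

Our scores have two parts. The first discounts each unit by its expected overlap with the more distant units. For $j=n,\dots,1$, choose
$$b^j\in\arg\max\big\{2|\mu|-\|\mu\|^2-\langle\mu,\bar b^j\rangle:\ \mu\ge0\text{ supported on }B_j\big\}.\tag{2}$$
For a singleton $B_j=\{v\}$ this reads $b_v=\big(1-\tfrac12\langle\delta_v,\bar b^j\rangle\big)_+/g_{vv}$.

The second part is a reserve for rare masks. With $1/r_{n+1}=0$, set
$$\gamma_k=\frac1{r_k}-\frac1{r_{k+1}},\qquad \pi_{jk}=\prod_{j<l\le k}\Big(1-\frac{p_l}2\Big),\qquad f^j=\Big(\sum_{k\ge j}\gamma_k\pi_{jk}\Big)\omega^j.\tag{3}$$

**Theorem 5.1.** *Under Assumption 4.1 and any independent mask, let $a=b+f$, with zero entries replaced by a sufficiently small positive number. Then for every $\alpha\in(0,1]$,*
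$$\mathbb E\,L_0(S)^\alpha\le100^\alpha\;\mathbb E\,R(S)^\alpha .$$

*Remark 5.2.* The case $\alpha=1$ compares mean squared errors. For graph fields, $\alpha=1/2$ compares mean absolute errors, the metric of [1], and gives a factor of 10. For singleton units the scores take $O(N^2)$ operations per target, once for all masks.

### 5.2 Confidence-based Refinement

Given weights $w^t$, let $h^t_v=\langle\delta_v,w^t\rangle$. For a graph field this is the covariance between the current error and the error of copying $X_v$. We lower the confidence of a point in proportion to it:
$$w^{t+1}_v\propto\frac{w^t_v}{h^t_v}\quad(v\in S),\qquad L_t(S)=\|w^t\|^2.\tag{4}$$
Since
$$2h^t_v=d(u,v)+\sum_zw^t_z\,d(z,u)-\sum_zw^t_z\,d(z,v),$$
a round applies the current attention to the static features $d(z,\cdot)$ and subtracts $\log h^t_v$ from the logits. It has no step size. Unlike the second stage of OPCR, it updates attention weights and is not restricted to graph neighbors.

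**Theorem 5.3.** *For every graph field and independent mask, there are scores $a$ such that, for all $T\ge3$ and $\alpha\in(0,1]$,*
$$\mathbb E\,L_T(S)^\alpha\le e^{42\alpha/T}\;\mathbb E\,R(S)^\alpha .$$
*The same scores satisfy $L_T(S)\le(N+1)^{2/T}R(S)$ for every nonempty $S\subseteq V$ and every $T\ge1$.*

*Remark 5.4.* Thus $O(1/\epsilon)$ rounds come within a factor $1+\epsilon$ of the Bayes risk. If the mask model is wrong, $O(\epsilon^{-1}\log N)$ rounds still do. The scores, given in (10), are averages over simulated masks. By a Chernoff bound, $O(N\log(N/\delta))$ simulations estimate all of them within a factor of 2 with probability $1-\delta$. Using these estimates changes 42 to 43.

## 6 Sharpness

### 6.1 Non-random Missingness

We now ask for a guarantee on every mask. By (1), such a guarantee on a graph also bounds the error when the mask depends on the signal.

**Theorem 6.1.** *(a) Under Assumption 4.1, there are scores with $L_0(S)\le2\sqrt N\,R(S)$ for every nonempty $S$. For a graph field, the same scores satisfy*
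$$L_T(S)\le(4N)^{1/(T+2)}R(S)\qquad\text{for all nonempty }S\text{ and all }T\ge0 .$$

*(b) For all $N>81$ and $T\ge0$, there is a weighted tree on which every score vector has a mask $S$ with*
$$\frac{L_T(S)}{R(S)}\ge1+\frac{(N/81)^{1/(T+2)}-1}5 .$$

*Remark 6.2.* The worst-case factors after zero, one and two rounds have orders $N^{1/2}$, $N^{1/3}$ and $N^{1/4}$. Reaching $1+\epsilon$ takes $\Theta(\epsilon^{-1}\log N)$ rounds, against $O(1/\epsilon)$ for independent masks. At $T=0$, part (b) covers every one-step rule of Definition 3.4. For $T\ge1$, it covers every initialization of (4), but not other refinement rules. We do not claim that the scores in (a) are efficiently computable.

### 6.2 Necessity of the Triangle Inequality

**Proposition 6.3.** *For all $k\ge2$ and $m\ge1$, there is a Gaussian field with $N=km$ whose variogram satisfies every triangle inequality up to the factor $k/(k-1)$, and for which the following holds. If points are observed independently with probability $1/2$, then $\mathbb ER\le k2^{-m}$, while every score vector has $\mathbb EL_0\ge1/(4N^2)$.*

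*Remark 6.4.* Any fixed relaxation of Assumption 4.1 therefore turns the constant in Theorem 5.1 into a factor exponential in $N$.

## 7 Conclusion

Under independent missingness, one masked attention layer is within a constant factor of the Bayes rule on every graph, and a bounded number of refinement rounds closes the gap to any fixed accuracy. Under worst-case missingness, the loss after $T$ rounds is $\Theta(N^{1/(T+2)})$. These results concern accuracy and depth. They assume a known variogram and unrestricted logits, which may need an embedding dimension of order $N$. They do not show that training finds the scores, or that the total work is less than that of a linear solver. The constants 100 and 42 are not optimized, and their best values remain open.

## References

[1] L. Deng, D. Lian, C. Wu, and E. Chen. Learning from highly sparse spatio-temporal data. *NeurIPS*, 2024.

[2] E. Rossi, H. Kenlay, M. Gorinova, B. Chamberlain, X. Dong, and M. Bronstein. On the unreasonable effectiveness of feature propagation in learning on graphs with missing node features. *Learning on Graphs*, 2022.

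[3] A. Cini, I. Marisca, and C. Alippi. Filling the g_ap_s: Multivariate time series imputation by graph neural networks. *ICLR*, 2022.

[4] I. Marisca, A. Cini, and C. Alippi. Learning to reconstruct missing data from spatiotemporal graphs with sparse observations. *NeurIPS*, 2022.

[5] M. Le Morvan, J. Josse, T. Moreau, E. Scornet, and G. Varoquaux. NeuMiss networks: Differentiable programming for supervised learning with missing values. *NeurIPS*, 2020.

[6] A. Ayme, C. Boyer, A. Dieuleveut, and E. Scornet. Random features models: A way to study the success of naive imputation. arXiv:2402.03839, 2024.

[7] G. Kang, C. J. Lee, and X. Cheng. Transformers can learn posterior predictive distributions in-context. arXiv:2605.26713, 2026.

[8] X. Zhu, Z. Ghahramani, and J. Lafferty. Semi-supervised learning using Gaussian fields and harmonic functions. *ICML*, 2003.

[9] D. Um, J. Park, S. Park, and J. Y. Choi. Confidence-based feature imputation for graphs with partially known features. *ICLR*, 2023.

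[10] M. Gjorgjevski, N. Keriven, S. Barthelmé, and Y. De Castro. Node regression on latent position random graphs via local averaging. arXiv:2410.21987, 2024.

[11] E. Chialà, F. Ferrini, A. Longa, B. Lepri, F. M. Bianchi, M. Jaeger, and V. Lachi. When missingness follows the graph: Beyond feature propagation for missing features. arXiv:2610.18113, 2026.

[12] R. Lyons. Random walks, capacity and percolation on trees. *Annals of Probability*, 20, 1992.

[13] I. Benjamini, R. Pemantle, and Y. Peres. Martin capacity for Markov chains. *Annals of Probability*, 23, 1995.

[14] D. Shmoys and K. Talwar. A constant approximation algorithm for the a priori traveling salesman problem. *IPCO*, 2008.

[15] M. Daube-Witherspoon and G. Muehllehner. An iterative image space reconstruction algorithm suitable for volume ECT. *IEEE Transactions on Medical Imaging*, 5, 1986.

[16] J. Pipe and P. Menon. Sampling density compensation in MRI: Rationale and an iterative numerical solution. *Magnetic Resonance in Medicine*, 41, 1999.

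[17] R. Zhao. Convergence rate analysis of the multiplicative gradient method for PET-type problems. arXiv:2109.05601, 2021.

[18] J. Diakonikolas, C. Li, S. Padmanabhan, and C. Song. A fast scale-invariant algorithm for non-negative least squares with non-negative data. arXiv:2203.03808, 2022.

[19] F. Kelly. Charging and rate control for elastic traffic. *European Transactions on Telecommunications*, 8, 1997.

[20] M. Goemans, N. Harvey, S. Iwata, and V. Mirrokni. Approximating submodular functions everywhere. *SODA*, 2009.

[21] R. Lyons and Y. Peres. *Probability on Trees and Networks*. Cambridge University Press, 2016.

[22] T. E. Harris. A lower bound for the critical probability in a certain percolation process. *Proceedings of the Cambridge Philosophical Society*, 56, 1960.

## A Proofs of Propositions 4.2 and 4.4

Under Assumption 4.1, $\|\mu\|^2\ge\sum_v\mu_v^2g_{vv}$ for $\mu\ge0$, so $R(S)>0$. Define the capacity $\operatorname{Cap}(S)=1/R(S)$, with $\operatorname{Cap}(\emptyset)=0$. It is nondecreasing in $S$, and
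$$|\mu|^2\le\operatorname{Cap}(S)\|\mu\|^2\qquad\text{for }\mu\ge0\text{ supported on }S.\tag{5}$$
Fix a minimizer $w^*$ in the definition of $R(S)$, and put $\nu^S=w^*/R(S)$ and $\nu^\emptyset=0$. Then $|\nu^S|=\|\nu^S\|^2=\operatorname{Cap}(S)$.

**Lemma A.1.** *Under Assumption 4.1, for every $A\subseteq V$,*
$$\|\nu^S_A\|^2\le|\nu^S_A|\le\operatorname{Cap}(S\cap A).$$
*In particular, $\nu^S_v\le1/g_{vv}$ and capacity is subadditive.*

*Proof.* Optimality of $w^*$ gives $\langle\delta_v,\nu^S\rangle=1$ on the support of $\nu^S$. As $g\ge0$, we get $\|\nu^S_A\|^2\le\langle\nu^S_A,\nu^S\rangle=|\nu^S_A|$. Now apply (5). $\square$

**Lemma A.2.** *For a graph field, $\langle\delta_v,\nu^S\rangle=1$ for all $v\in S$. If $v\in S\subseteq S'$, then $\nu^{S'}_v\le\nu^S_v$.*

*Proof.* Let $\Lambda$ be the Laplacian with row and column $u$ deleted. The energy is the quadratic form of $\Lambda$ in the increments $x_v-x_u$. Hence $g=\Lambda^{-1}$, the Green matrix of the walk killed at $u$, and $g\ge0$.

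Let $\chi(z)$ be the probability that the random walk from $z$ reaches $S$ before $u$. The vector $\Lambda\chi$ vanishes off $S$. At $v\in S$ it equals $\sum_z\kappa_{vz}(1-\chi(z))\ge0$, where the sum includes $z=u$. Also $\langle\delta_v,\Lambda\chi\rangle=\chi(v)=1$ on $S$. So the normalization of $\Lambda\chi$ satisfies the optimality conditions for $R(S)$, and $\Lambda\chi=\nu^S$ by strict convexity. Enlarging $S$ increases $\chi$, which gives the second claim. $\square$

*Proof of Proposition 4.2.* We have seen that $g\ge0$. By Lemma A.2, the error of $w^*$ is uncorrelated with $X_v-X_z$ for all $v,z\in S$. The increments are Gaussian and the additive constant has a flat prior. Hence $w^*$ gives the posterior mean and $R(S)$ the posterior variance.

Inequality (1) is Cauchy–Schwarz for the pair $g,\Lambda$. Finally, the signals $\pm(1-\chi)$ both vanish on $S$, have energy $\operatorname{Cap}(S)$, and equal $\pm1$ at $u$. Any imputer has squared error at least $1=R(S)\operatorname{Cap}(S)$ on one of them. $\square$

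On a tree, $g_{vz}$ is the resistance of the common part of the paths from $u$ to $v$ and from $u$ to $z$. We use this in all the examples.

*Proof of Proposition 4.4.* (a) Take the path $o,u,v_1,\dots,v_m$ with $m>K$. Give the edge $ou$ resistance 1 and the other edges resistance $\theta$. With probability $(1-\rho)\rho^K$, the only observation within $K$ hops is $o$, and the conditional error is at least 1. On the other hand, $\mathbb ER\le\rho^m+m\theta$. Take $m$ large and then $\theta$ small.

(b) Join $u$ to $m$ leaves by unit resistances. Join $u$ to a hub, and the hub to $m$ further leaves, by resistances $1/2$. Observe each leaf with probability $1/2$ and never observe the hub. The first group of leaves gives $\mathbb ER=O(1/m)$. All leaves have $d(u,v)=1$, so they receive equal scores. By symmetry, the total weight $\sigma$ of the second group has mean $1/2$ given $S\ne\emptyset$. Since $L_0\ge\sigma^2/2$, we get $\mathbb EL_0\ge(1-4^{-m})/8$. $\square$

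## B Proof of Theorem 5.1

Let $I$ be the smallest observed index. Let $\mathbb E_i$ denote expectation when $\xi_j=0$ for $j<i$, $\xi_i=1$, and the later indicators keep their laws. This is the conditional law given $I=i$. Put $c_i=\mathbb E_i\operatorname{Cap}(S)$. We prove that, for every $i$,
$$\mathbb E_iR\le\mathbb E_iL_0\le100/c_i.\tag{6}$$
The theorem follows by averaging over $I$, since two applications of Jensen's inequality give $\mathbb E_iL_0^\alpha\le100^\alpha c_i^{-\alpha}\le100^\alpha\,\mathbb E_iR^\alpha$.

**Step 1: balanced vectors.** Call $\mu\ge0$ *$K$-balanced* if
$$\|\mu^j\|^2+2\langle\mu^j,\bar\mu^j\rangle\le K|\mu^j|\qquad\text{for all }j.$$
Put $\Phi(\mu)=\|\mu\|^2/|\mu|$ and $\Phi(0)=0$. By the triangle and Cauchy–Schwarz inequalities, $\Phi$ is subadditive on nonnegative vectors.

**Lemma B.1.** *If $\mu$ is $K$-balanced and $H\ge0$ is a nonincreasing function of the mask, then $\mathbb E_i[H\,\Phi(\mu_S)]\le K\,\mathbb E_iH$.*

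*Proof.* Write $\|\mu_S\|^2=\sum_j\xi_jG_j$, where $G_j=\|\mu^j\|^2+2\sum_{l>j}\xi_l\langle\mu^j,\mu^l\rangle$. Fix $j\ge i$ with $\mu^j\ne0$ and condition on $\xi_j=1$. Since $g\ge0$, the variable $G_j$ is nondecreasing in the remaining indicators. Its mean is at most $K|\mu^j|$. The variable $H/|\mu_S|$ is nonincreasing.

Harris's inequality [22] states that a nondecreasing and a nonincreasing function of independent variables have nonpositive covariance. Hence
$$\mathbb E_i\frac{\xi_jG_jH}{|\mu_S|}\le K\,\mathbb E_i\frac{\xi_j|\mu^j|H}{|\mu_S|}.$$
Summing over $j$ proves the lemma. $\square$

**Step 2: $b$ is 4-balanced and has enough mass.** The optimality conditions of (2) are
$$\langle\delta_v,\,b^j+\tfrac12\bar b^j\rangle\ge1\qquad(v\in B_j),\tag{7}$$
with equality where $b_v>0$. Thus
$$\|b^j\|^2+\tfrac12\langle b^j,\bar b^j\rangle=|b^j|.\tag{8}$$
So $b$ is 4-balanced, and (5) gives $|b^j|\le1/r_j$.

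Fix $i$. For $j\ge i$, neither $b^j$ nor $f^j$ depends on $p_i$, so from now on we may set $p_i=1$. Let $y=\mathbb E_ib_S=\sum_{j\ge i}p_jb^j$ and $M=|y|$. We claim that $c_i\le2M$.

For $j\ge i$ we have $\bar b^j\le y-p_jb^j$ entrywise. So (7) gives
$$1\le(1-p_j/2)\langle\delta_v,b^j\rangle+\tfrac12\langle\delta_v,y\rangle\qquad(v\in B_j).$$
Multiply by $\nu^S_v$ and sum over $v$. The left side becomes $\|\nu^S\|^2$. Using Cauchy–Schwarz and $\sum_j\|\nu^S_{B_j}\|^2\le\|\nu^S\|^2$ on the right, we obtain
$$\|\nu^S\|\le\Big(\sum_j\xi_j(1-p_j/2)^2\|b^j\|^2\Big)^{1/2}+\tfrac12\|y\| .$$
Square this using $(s+t)^2\le2s^2+2t^2$, and take expectations. Since $\|y\|^2=\sum_{j\ge i}\big(p_j^2\|b^j\|^2+2p_j\langle b^j,\bar b^j\rangle\big)$,
$$c_i\le\sum_{j\ge i}p_j\Big[\Big(2(1-p_j/2)^2+\frac{p_j}2\Big)\|b^j\|^2+\langle b^j,\bar b^j\rangle\Big]\le2M.$$
The last inequality uses (8) and $2(1-p/2)^2+p/2\le2$ on $[0,1]$.

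**Step 3: $f$ is 8-balanced.** Telescoping gives
$$\sum_{j<l\le k}p_l\pi_{lk}=2(1-\pi_{jk}),\qquad \sum_{k\ge j}\gamma_k\sqrt{r_k}\le2\sum_{k\ge j}\big(r_k^{-1/2}-r_{k+1}^{-1/2}\big)=\frac2{\sqrt{r_j}}.$$
As $\|\omega^l\|\le\sqrt{r_k}$ for $l\le k$,
$$\|f^j\|+2\|\bar f^j\|\le\sum_{k\ge j}\gamma_k\sqrt{r_k}\,\big(\pi_{jk}+4(1-\pi_{jk})\big)\le\frac8{\sqrt{r_j}}.$$
Multiplying by $\|f^j\|=|f^j|\sqrt{r_j}$ proves the claim. Note also that $|f^j|>0$ for all $j$.

**Step 4: the confidence is rarely small.** Take $a=b+f$. We show that $\mathbb E_i[1/\beta]\le4.1/M$. Multiplying $g$ by a constant divides $b$ and $f$ by that constant, so we may assume $r_i=1$.

Write $\beta=U+F$, with $U=|b_S|$ and $F=|f_S|$. For every $t>0$,
$$\frac1\beta=\int_0^\infty e^{-s\beta}\,ds\le\int_0^te^{-sU}\,ds+\frac{e^{-tF}}F.\tag{9}$$
The variable $U$ is a sum of independent variables in $[0,1]$ and has mean $M$. Hence $\mathbb E_ie^{-sU}\le\exp(-M(1-e^{-s}))$. Expanding in powers of $e^{-s}$ gives
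$$\mathbb E_i\int_0^te^{-sU}\,ds\le te^{-M}+e^{-M}\sum_{m\ge1}\frac{M^m}{m\cdot m!}\le te^{-M}+\frac2M,$$
where we used $m\cdot m!\ge(m+1)!/2$.

For $k\ge i$, let $\ell$ be the largest observed index not exceeding $k$, and put $Z_k=\pi_{\ell k}$. By (3),
$$F\ge\sum_{k\ge i}\gamma_kZ_k,\qquad\sum_{k\ge i}\gamma_k=1.$$
We claim that $\mathbb P_i(Z_k<s)\le s^2$ for $s\in(0,1]$. Let $j\in[i,k]$ be the largest index with $\pi_{jk}<s$. If there is none, the event is empty. Otherwise the event requires $\xi_l=0$ for $j<l\le k$, which has probability $\prod_{j<l\le k}(1-p_l)\le\pi_{jk}^2<s^2$.

So $Z_k$ stochastically dominates the law with density $2s$ on $(0,1)$. The function $s\mapsto e^{-ts}/s$ is convex and decreasing. Therefore
$$\mathbb E_i\frac{e^{-tF}}F\le\sum_{k\ge i}\gamma_k\,\mathbb E_i\frac{e^{-tZ_k}}{Z_k}\le\int_0^12e^{-ts}\,ds\le\frac2t .$$
Choose $t=\sqrt2\,e^{M/2}$ in (9) and use $Me^{-M/2}\le2/e$. This gives
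$$\mathbb E_i\frac1\beta\le\frac2M+2\sqrt2\,e^{-M/2}\le\frac{2+4\sqrt2/e}M\le\frac{4.1}M .$$

**Step 5: conclusion.** Apply Lemma B.1 to $b$ and to $f$, with $H=1/\beta$:
$$\mathbb E_iL_0=\mathbb E_i\frac{\Phi(a_S)}\beta\le\mathbb E_i\frac{\Phi(b_S)+\Phi(f_S)}\beta\le12\,\mathbb E_i\frac1\beta\le\frac{49.2}M\le\frac{98.4}{c_i}.$$
There are finitely many masks, and $\beta>0$ on each nonempty union of units. A sufficiently small perturbation therefore makes all scores positive and preserves (6). $\square$

## C Proof of Theorem 5.3

We first bound the refinement on a fixed mask. Define
$$Y=\sum_{v\in S}\frac{(\nu^S_v)^2}{a_v},\qquad\Psi=R(S)^2\,\beta\,Y .$$

**Lemma C.1.** *For a graph field, any scores and any nonempty $S$, the sequence $L_t$ is nonincreasing, and $\prod_{t=1}^T(L_t/R)\le\Psi$ for all $T\ge0$.*

*Proof.* Write $w=w^t$, $h=h^t$ and $Z=\sum_{v\in S}w_v/h_v$. Here $h_v\ge w_vg_{vv}>0$. Using $g\ge0$ and $2/(h_vh_z)\le h_v^{-2}+h_z^{-2}$, we get
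$$\sum_{v,z}g_{vz}\frac{w_vw_z}{h_vh_z}\le\sum_{v,z}g_{vz}\frac{w_vw_z}{h_v^2}=Z .$$
So $L_{t+1}\le1/Z$. By Jensen's inequality, $1/Z\le\sum_vw_vh_v=L_t$.

Let $D_t=\sum_vw^*_v\log(w^*_v/w^t_v)\ge0$. Lemma A.2 gives $\sum_vw_v^*h_v=\langle w^*,w\rangle=R$. By Jensen's inequality again,
$$D_t-D_{t+1}=-\sum_vw^*_v\log h_v-\log Z\ge\log(L_{t+1}/R).$$
Sum over $t<T$ and use $D_0\le\log\sum_v(w^*_v)^2/w^0_v=\log\Psi$. $\square$

It remains to choose scores for which $\Psi$ is typically bounded, even on the rare masks that may dominate $\mathbb ER^\alpha$.

**Step 1: the scores.** Keep the notation $I,\mathbb E_i,c_i$ of Appendix B. Let $S_j$ be the union of the observed units of index at least $j$, and put
$$\lambda_j=1/r_j+\mathbb E\operatorname{Cap}(S_j).$$
This sequence is nonincreasing. Since $c_j=\mathbb E\operatorname{Cap}(B_j\cup S_j)$, monotonicity and subadditivity give $\lambda_j/2\le c_j\le\lambda_j$.

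For $k\in\mathbb Z$, the *level* $J_k=\{j:2^{-k-1}<\lambda_j\le2^{-k}\}$ is an interval of indices. If it is nonempty, let $m(k)$ be its first element. Let $S'$ be an independent mask with probabilities $p_j/2$. For $j\in J_k$ and $v\in B_j$, define
$$q_v=\mathbb E\,\nu_v^{B_j\cup S'_{m(k)}},\qquad a_v=q_v+\frac1{Ng_{vv}}.\tag{10}$$
By Lemma A.1, $q_v\le1/g_{vv}$ and $|q^j|\le1/r_j$. Moreover, $(p_j/2)q_v=\mathbb E\nu_v^{S'_{m(k)}}$, so
$$\sum_{j\in J_k}p_j|q^j|\le2\,\mathbb E\operatorname{Cap}(S'_{m(k)})\le2\cdot2^{-k}.\tag{11}$$

Fix $k$ such that the event $\Omega=\{I\in J_k\}$ has positive probability, and put $\lambda=2^{-k}$. Then $\lambda/4<c_i\le\lambda$ for all $i\in J_k$.

**Step 2: the mean of $\beta$.** For $i\in J_k$, (11) gives
$$\mathbb E_i|q_S|\le1/r_i+\sum_{l\ge k}2\cdot2^{-l}\le5\lambda.$$
Since $1/g_{vv}\le\operatorname{Cap}(S)$ for $v\in S$, the second term of (10) contributes at most $\operatorname{Cap}(S)$ to $\beta$. Hence $\mathbb E[\beta\mid\Omega]\le6\lambda$.

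**Step 3: the mean of $Y$.** Two independent half-rate masks $S',S''$ can be coupled with $S$ so that $S'\cup S''\subseteq S$. For $j\in J_l$ and $v\in B_j$, Lemma A.2 then gives
$$\mathbb E\Big(\nu_v^{B_j\cup S_{m(l)}}\Big)^2\le\mathbb E\Big[\nu_v^{B_j\cup S'_{m(l)}}\,\nu_v^{B_j\cup S''_{m(l)}}\Big]=q_v^2 .$$
Only levels $l\ge k$ are observed on $\Omega$. For these, the event $\Omega\cap\{\xi_j=1\}$ is determined by $\xi_j$ and the indicators before $m(l)$. This holds for $l=k$ too, because $\xi_j=1$ already ensures that level $k$ is hit. The event is therefore independent of the set $B_j\cup S_{m(l)}$. On the event, $\nu^S_v\le\nu_v^{B_j\cup S_{m(l)}}$. As $q_v^2/a_v\le q_v$,
$$\mathbb E[Y\mathbf 1_\Omega]\le\sum_j\mathbb P(\Omega,\ \xi_j=1)\,|q^j|=\mathbb E[|q_S|\mathbf 1_\Omega].$$
Thus $\mathbb E[Y\mid\Omega]\le5\lambda$.

**Step 4: a higher moment of $R$.** Fix $i\in J_k$. Let $\tilde S$ contain $B_i$ and, independently, each unit $j>i$ with probability $p_j/5$. The union of five independent copies of $\tilde S$ can be coupled inside a mask with law $\mathbb P_i$. Since $R$ is nonincreasing, $\mathbb E_iR^5\le(\mathbb ER(\tilde S))^5$.

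We can also obtain $\tilde S$ from such a mask by keeping each observed unit $j>i$ with probability $1/5$. Lemma A.1 gives $\operatorname{Cap}(\tilde S)\ge|\nu^S_{\tilde S}|$, so $\mathbb E\operatorname{Cap}(\tilde S)\ge c_i/5$. Applying (6) at the rates $p_j/5$ yields $\mathbb ER(\tilde S)\le500/c_i$. Therefore
$$\mathbb E[R^5\mid\Omega]\le(2000/\lambda)^5.$$

**Step 5: conclusion.** Since $3\alpha+2\le5$, Hölder's inequality gives
$$\mathbb E[R^\alpha\Psi^{1/3}\mid\Omega]\le\Big(6\lambda\cdot5\lambda\cdot(2000/\lambda)^{3\alpha+2}\Big)^{1/3}\le e^{14}\lambda^{-\alpha}.$$
Here we used $\log(30\cdot2000^5)<41.5$. Also $\mathbb E[\operatorname{Cap}(S)\mid\Omega]\le\lambda$, so $\lambda^{-\alpha}\le\mathbb E[R^\alpha\mid\Omega]$ by Jensen's inequality. Averaging over levels, we find
$$\mathbb E[R^\alpha\Psi^{1/3}]\le e^{14}\,\mathbb ER^\alpha.$$
Lemma C.1 gives $L_T^\alpha\le R^\alpha(\Psi^{1/3})^{3\alpha/T}$, and $3\alpha/T\le1$. Jensen's inequality under the law proportional to $R^\alpha\,d\mathbb P$ proves the first claim.

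For an arbitrary nonempty $S$, (10) gives $\beta\le(N+1)\operatorname{Cap}(S)$ and $Y\le N\sum_v(\nu_v^S)^2g_{vv}\le N\operatorname{Cap}(S)$. So $\Psi\le(N+1)^2$, and Lemma C.1 proves the second claim. $\square$

## D Proof of Theorem 6.1

**Upper bound.** Let $y$ maximize $\sum_v\log y_v$ over the convex hull of $\{\nu^S:S\subseteq V\}$. The hull contains every $\delta_v/g_{vv}$, so $y>0$. First-order optimality gives the first inequality below. Lemma A.1 and convexity give the second:
$$\sum_v\frac{\nu^S_v}{y_v}\le N\quad\text{for all }S,\qquad\|y_A\|^2\le|y_A|\quad\text{for all }A.\tag{12}$$
Take $a_v=y_v/g_{vv}$, fix a nonempty $S$, and define $Y$ as in Appendix C. Since $\nu^S_vg_{vv}\le1$, (12) gives $Y\le N$.

We next show that $L_0^2\beta\le4$. For $\tau>0$, split
$$a_v=y_v\min(1/g_{vv},\tau)+a_v(1-\tau g_{vv})_+ .$$
Let $A(s)=\{v\in S:1/g_{vv}>s\}$, so that $\int_0^\infty|y_{A(s)}|\,ds=\beta$. On $S$, the first part equals $\int_0^\tau y_{A(s)}\,ds$. By (12), its norm is at most
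$$\int_0^\tau|y_{A(s)}|^{1/2}\,ds\le\sqrt{\tau\beta}.$$
Since $(1-s)_+\sqrt s\le1/2$ for $s\ge0$, the second part has norm at most
$$\sum_{v\in S}a_v(1-\tau g_{vv})_+\sqrt{g_{vv}}\le\frac\beta{2\sqrt\tau}.$$
Choosing $\tau=\sqrt\beta/2$ gives $\|a_S\|^2\le2\beta^{3/2}$, which is the inequality $L_0^2\beta\le4$.

By Cauchy–Schwarz, $\operatorname{Cap}(S)^2\le\beta Y$. Hence $(L_0/R)^2\le L_0^2\beta Y\le4N$. For a graph field, Lemma C.1 gives
$$\Big(\frac{L_T}R\Big)^{T+2}\le\Big(\frac{L_0}R\Big)^2\prod_{t=1}^T\frac{L_t}R\le L_0^2\,\beta\,Y\le4N .$$

**Lower bound.** Put
$$\Gamma=(N/81)^{1/(T+2)}>1,\qquad\theta=\frac1{\Gamma-1},\qquad k=\lceil4\Gamma\rceil,\qquad m=\lceil3k\Gamma^T\rceil .$$
Join $u$ to a point $o$ by resistance $\theta$. Join $o$ to $k$ hubs by resistances $8/9$, and each hub to $m-1$ leaves by resistances $1/9$. A hub and its leaves form a *cluster*. As $k\le5\Gamma$ and $m\le16\Gamma^{T+1}$, this uses $1+km\le N$ points. Add unobserved leaves to reach $N$.

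Between points of different clusters, $g_{vz}=\theta$. Within a cluster, $\theta+8/9\le g_{vz}\le\theta+1$.

Given scores $a$, choose a cluster $A$ of largest total score. Let $S$ consist of $A$ and one point of smallest score from each other cluster. Uniform weights on one observed point per cluster give $R(S)\le\theta+1/k$.

Initially, the ratio of the weight outside $A$ to the weight on $A$ is at most $k/m$. Every $h^t_v$ with $v\in S$ lies in $[\theta,\theta+1]$, so a round multiplies this ratio by at most $(\theta+1)/\theta=\Gamma$. After $T$ rounds the ratio is at most $k\Gamma^T/m\le1/3$. Thus $A$ still has weight at least $3/4$, and
$$L_T(S)\ge\theta+\tfrac89\cdot\tfrac9{16}=\theta+\tfrac12 .$$
Since $1/k\le1/4$ and $1/k\le\theta/4$,
$$\frac{L_T(S)}{R(S)}-1\ge\frac{1/2-1/k}{\theta+1/k}\ge\frac1{5\theta}=\frac{\Gamma-1}5.\qquad\square$$

## E Proof of Proposition 6.3

Let $\zeta_1,\dots,\zeta_k$ be centered Gaussians with variance 1 and pairwise covariance $-1/(k-1)$, so that $\sum_j\zeta_j=0$. Set $X_u=0$, and let $V$ contain $m$ copies of each $\zeta_j$. Then $d(u,v)=1$ for all $v\in V$, and the distances within $V$ are $0$ or $2k/(k-1)$. This gives the relaxed triangle inequalities.

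Always $R(S)\le1$, and $R(S)=0$ once a copy of every $\zeta_j$ is observed. Hence $\mathbb ER\le k2^{-m}$.

Given scores $a$, let $v$ have the largest score, and take a nonempty $S\not\ni v$. Adding $v$ changes the weights from $w$ to $(1-\tau)w+\tau\delta_v$, where $\tau\ge1/N$. As $\|\delta_v\|=1$, the triangle inequality for the seminorm gives
$$\sqrt{L_0(S)}+\sqrt{L_0(S\cup\{v\})}\ge1/N .$$
This also holds for $S=\emptyset$. So $L_0(S)+L_0(S\cup\{v\})\ge1/(2N^2)$. These pairs partition the equally likely masks, and therefore $\mathbb EL_0\ge1/(4N^2)$. $\square$
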